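# The recovery time of recursive kernel sliced average variance estimation in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive estimator can be read after every observation, so one may ask from which observation onward it is right. We answer this question for the stochastic approximation estimator of the SAVE matrix, with $d\to\infty$ Gaussian predictors, bandwidth $n^{-c}$ and stepsize $a/n$, under sign conditions that hold in the linear model. If $a>1-c$, the index direction first appears as the eigenvector of the *smallest* eigenvalue. It becomes the leading eigenvector abruptly, at an explicit time $n_*$ of order $d^{1/(1-c)}$. For $a>1-c/2$ we obtain the limiting correlations throughout the transition, which can include a period when no eigenvector is correlated with the direction. If $1/2<a\le 1-c$, a range containing the variance-minimizing stepsize, the recovery time has order $d^{1/a}$ and a random limit determined by the first responses. Combining two stepsizes removes the delay.

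## 1. Introduction

Let $Y$ be a real response and $X$ a standardized predictor in $\mathbb R^d$. Dimension reduction looks for a $d\times N$ matrix $B$ such that
$$Y\perp\!\!\!\perp X\mid B^TX. \tag{1.1}$$
Two classical methods are sliced inverse regression (SIR) [8] and sliced average variance estimation (SAVE) [3]. The second uses the leading eigenvectors of $\Lambda=\mathbb E\,(I_d-\mathrm{cov}(X|Y))^2$. Zhu and Zhu [17] studied a kernel estimator of $\Lambda$. Nkou [14] made it recursive by the stochastic approximation method of Mokkadem, Pelletier and Slaoui [12], and studied its asymptotic normality for fixed $d$.

Limit theorems for fixed $d$ do not say how long the recursion must run before its leading eigenvector is useful. For SIR, consistency holds exactly when $d/n\to0$ [10]. Sharp thresholds with $n$ proportional to $d$ are known for spectral methods that are linear in the matrices $X_iX_i^T$ [11, 13, 6]. Kernel SAVE is quadratic in these matrices and its bandwidth shrinks, so those results do not apply.

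The closest works concern the effect of squaring. Li and Zhu [9] identified and corrected the resulting bias of sliced SAVE in fixed dimension. Damian, Lee and Bruna [4] noted that diagonal terms can hide the signal in squared Hermite statistics. They removed these terms and, with a fixed kernel, obtained recovery from $O(d)$ observations in the second-order case. Smallest eigenvectors are used in [7], but for the slice covariance matrices themselves.

We determine the recovery time of the recursive estimator, including its constant. In high dimension, the analogue of the bias of [9] can move the signal to the opposite end of the spectrum. In the linear model, with the tuning used in the simulations of [14], the direction is the last eigenvector from $n=d^{1+\epsilon}$ until an explicit multiple of $d^{5/4}$. It then passes to the top of the spectrum within $O(d^{9/8})$ observations. With smaller stepsizes, individual early observations create competing eigenvalues, and the recovery time becomes random. To our knowledge, these transitions have not been described before.

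Section 2 recalls the estimator. Section 3 gives the assumptions and results, and Section 4 treats two examples. The proofs are in Section 5, except for a random matrix result proved in Section 6.

## 2. The recursive estimator and its high-dimensional target

Let $(Y_i,X_i)$ be independent copies of $(Y,X)$. Given a kernel $K$, bandwidths $h_i$ and stepsizes $\gamma_i$, put $K_h=h^{-1}K(\cdot/h)$ and $K_i(y)=K_{h_i}(y-Y_i)$. Starting from zero, define
$$(\hat f_n,\hat g_n,\hat G_n)(y)=(1-\gamma_n)(\hat f_{n-1},\hat g_{n-1},\hat G_{n-1})(y)+\gamma_nK_n(y)\,(1,X_n,X_nX_n^T).$$
With a trimming level $b>0$ and $\hat f_b=\max(\hat f_n,b)$, the estimator of [14] is
$$\hat\Lambda_n=\frac1n\sum_{k=1}^n\big(I_d-\hat\Sigma_n(Y_k)\big)^2,\qquad \hat\Sigma_n=\frac{\hat G_n}{\hat f_b}-\frac{\hat g_n\hat g_n^T}{\hat f_b^{\,2}}. \tag{2.1}$$
Let $\hat\beta_{1,n},\dots,\hat\beta_{d,n}$ be orthonormal eigenvectors of $\hat\Lambda_n$, in decreasing order of the eigenvalues.

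Take $B$ with orthonormal columns and set $Z=B^TX$. Let $f$ be the density of $Y$, and let $g(y)=f(y)\mathbb E(Z|Y=y)$ and $G(y)=f(y)\mathbb E(ZZ^T|Y=y)$. Define
$$f_b=\max(f,b),\qquad t=f/f_b,\qquad s=1-t,\qquad r_b=g/f_b,$$
$$\Delta=I_N-G/f_b+r_br_b^T,\qquad V(y)=\mathbb E\big[(Z-r_b(y))(Z-r_b(y))^T\mid Y=y\big].$$
Two $N\times N$ matrices govern the estimator:
$$L=\int(\Delta^2-s^2I_N)\,f\,dy,\qquad M=\int t^2(I_N-V)\,dy. \tag{2.2}$$
The second is finite because $t^2\le f/b$. As $b\to0$, dominated convergence gives $L\to B^T\Lambda B$. Apart from trimming, $M$ is the SIR matrix $\mathbb E(I_N-\mathrm{cov}(Z|Y))$ with the law of $Y$ replaced by Lebesgue measure.

## 3. Assumptions and main results

**A1.** $X\sim\mathcal N(0,I_d)$ and (1.1) holds. The integer $N$ and the law of $(Y,Z)$ do not depend on $d$.

We may therefore use the same sequence $(Y_i,Z_i)$ for every $d$.

**A2.** The functions $f$, $g$ and $G$ are bounded and Lipschitz on $\mathbb R$.

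**A3.** $K$ is a bounded symmetric probability density, positive on $(-1,1)$ and zero outside $[-1,1]$.

**A4.** The level $b$ is fixed, and $h_n=n^{-c}$ with $0<c<1/2$. The stepsizes satisfy $\gamma_1\in(0,1]$, $\gamma_n\in(0,1)$ for $n\ge2$, and $\gamma_n=a/n+O(n^{-2})$ with $a>1/2$.

**Remark 1.** The kernel, bandwidth and stepsize of the simulations in [14] satisfy A3 and A4. As in that paper, the standardization of $X$ is known. There the trimming level is the minimum of a small constant and $n^{-c_2}$, with $c_2<1/25$. We keep it constant.

All limits below are taken as $d\to\infty$. Put
$$k_a=\frac{a^2\|K\|_2^2}{2a-1+c},\qquad \kappa_n=\frac{k_a\,d}{nh_n},\qquad \mu_n=\int s^2f+\kappa_n\int t^2 .$$

**Theorem 1.** *Under A1–A4, for every $\epsilon>0$,*
$$\sup_{n\ge d^{1/(a\wedge1)+\epsilon}}\ \frac{\big\|\hat\Lambda_n-\mu_nI_d-B(L-\kappa_nM)B^T\big\|}{1+\kappa_n}\ \xrightarrow{P}\ 0,$$
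*where $\|\cdot\|$ is the operator norm.*

Thus, when $a>1-c$ and $L$ and $M$ are positive definite, the $N$ signal eigenvalues start below all the others. They cross to the top at the roots of $\det(L-\kappa_nM)=0$.

We describe the recovery for $N=1$, writing $B=\beta$ and $\mathcal R(v)=(\beta^Tv)^2$. The weight of observation $i$ at time $n$ is
$$\omega_i=\gamma_i\prod_{k=i+1}^n(1-\gamma_k),$$
and $n^a\omega_i$ has a positive limit $\varpi_i$ as $n\to\infty$. For $x\ge0$, define
$$P_i=\varpi_i^2\int K_i^2\,\frac{t}{f_b}\,dy,\qquad P_i'=\varpi_i\int K_i\,st\,dy,\qquad \chi(x)=\sup_{i\ge1}\,(P_ix^2-2P_i'x).$$
The variables $P_i$ and $P_i'$ depend only on $Y_i$.

**Theorem 2.** *Assume A1–A4, $N=1$, $L>0$ and $M>0$. Fix $\epsilon\in(0,1/2)$. The following limits hold in probability, uniformly over the stated ranges of $n$.*

*(i) Let $a>1-c$ and*
$$n_*=(k_aMd/L)^{1/(1-c)}.$$
*For $d^{1/(a\wedge1)+\epsilon}\le n\le(1-\epsilon)n_*$, we have $\mathcal R(\hat\beta_{d,n})\to1$ and $\mathcal R(\hat\beta_{1,n})\to0$. For $n\ge(1+\epsilon)n_*$, we have $\mathcal R(\hat\beta_{1,n})\to1$.*

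*(ii) Let $a\le1-c$, and put $M_a=k_aM\,\mathbf 1_{\{a=1-c\}}$. Almost surely, the equation $\chi(x)+M_ax=L$ has a unique positive root $\xi$. Let*
$$n_*=(d/\xi)^{1/a}.$$
*Then $\mathcal R(\hat\beta_{1,n})\to0$ for $\epsilon n_*\le n\le(1-\epsilon)n_*$, and $\mathcal R(\hat\beta_{1,n})\to1$ for $n\ge(1+\epsilon)n_*$. If $f>0$ everywhere and $b<\max f$, then $M_a\xi<L$ almost surely and $\xi$ is not almost surely constant.*

**Remark 2.** The constant $k_a$ is smallest at $a=1-c$, the stepsize that minimizes the variance of $\hat f_n$ [12]. By the last assertion of the theorem, the recovery constant at this stepsize is strictly larger than its limit as $a\downarrow1-c$. The best constant is therefore approached from above and is not attained at $a=1-c$.

Two further constants describe the transition. Let $\kappa=L/M$, let $U$ be uniform on $(0,1)$ and independent of $(Y,Z)$, and put
$$\lambda=\frac{2a-1+c}{a}\,\frac{\kappa\,U^{a-1+c}}{f_b(Y)},\qquad J=\frac{a^4}{k_a}\int_0^1\!\!\int_0^1(uv)^{2a-2}\,\|K_{u^{-c}}*K_{v^{-c}}\|_2^2\,du\,dv .$$
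Evaluating functions at $Y$ inside expectations, define $\sigma>0$ and $\tau$ by
$$\sigma^2=a^2\,\mathbb E\big[U^{2a-2}t^2(\lambda-2s)^2\big]+\kappa J\int t^4,$$
$$\sigma^2\tau=a^2\,\mathbb E\Big[U^{2a-2}t^2\Big((Z-r_b)(\lambda-s-\Delta)-\frac{\kappa sr_b}{f_b}\Big)^2\Big]+\kappa J\int t^4V .$$
We have $\tau>0$. Otherwise $Z=r_b(Y)$ almost surely, which is impossible because $r_b$ is bounded. Finally, set $\Psi(x)=0$ for $x\le2-\tau$, and
$$\Psi(x)=\frac{q^2-1}{q^2-1+\tau},\qquad q=\frac{x+\sqrt{x^2+4\tau-4}}2,\qquad\text{for }x>2-\tau .$$

**Theorem 3.** *In the setting of Theorem 2(i), suppose that $a>1-c/2$. Fix $x\in\mathbb R$ and let*
$$n=n_*+\Big(\frac{\sigma x}{(1-c)L}+o(1)\Big)\sqrt{d\,n_*}.$$
*Then, in probability, the empirical spectral distribution of $\sigma^{-1}\sqrt{n/d}\,(\hat\Lambda_n-\mu_nI_d)$ converges to the semicircle law on $[-2,2]$, and*
$$\mathcal R(\hat\beta_{1,n})\to\Psi(x),\qquad \mathcal R(\hat\beta_{d,n})\to\Psi(-x),\qquad \max_{1<k<d}\mathcal R(\hat\beta_{k,n})\to0 .$$

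If $\tau<2$, every eigenvector is asymptotically orthogonal to $\beta$ during the period $|x|\le2-\tau$, although the last eigenvector was consistent earlier in the stream. We do not determine the transition profile for $a\le1-c/2$.

The delay can be removed by running the recursion with two stepsizes.

**Corollary 1.** *Assume A1–A4, and let $L$ and $M$ be invertible. Compute $\hat\Lambda_n^{(1)}$ and $\hat\Lambda_n^{(2)}$ from the same stream, with distinct stepsize constants $a_1,a_2\ge1$. Let $\hat P_n$ be the projector onto the $N$ leading eigenvectors of*
$$\sum_{j=1}^2\Big(\hat\Lambda_n^{(j)}-\frac{\operatorname{Tr}\hat\Lambda_n^{(j)}}d\,I_d\Big)^2 .$$
*Then $\sup_{n\ge d^{1+\epsilon}}\|\hat P_n-BB^T\|\to0$ in probability, for every $\epsilon>0$.*

## 4. Examples

Take the Epanechnikov kernel, $h_n=n^{-1/5}$ and $\gamma_n=1/n$, so that $k_a=1/2$.

### 4.1. The linear model

Model 1 of [14] is $Y=X_1+X_2+X_3+X_4+\varepsilon$, where the subscripts denote coordinates and $\varepsilon$ is standard normal. We consider it in dimension $d$. Then $Y=2Z+\varepsilon$, $\mathbb E(Z|Y)=2Y/5$ and $\mathrm{var}(Z|Y)=1/5$. In particular, $L\to16/25$ as $b\to0$.

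For $b<\max f$, define $x_b>0$ by $f(\sqrt5\,x_b)=b$. In the variable $x=y/\sqrt5$,
$$t=\min\big(1,e^{(x_b^2-x^2)/2}\big),\qquad 1-V=\tfrac45(1-s^2x^2).$$
Let $\Theta(t)=\int_0^tv(1-v)^2dv$, so that $\Theta(t)\le t^2/2$ and $\Theta(1)=1/12$. Integration by parts gives
$$M=\frac{8\sqrt5}5\Big(\frac{11}{12}\,x_b+\int_{x_b}^\infty\big(t^2-\Theta(t)\big)\,dx\Big)>0 .$$
Theorems 2(i) and 3 therefore apply for every small $b$, with $n_*=(Md/(2L))^{5/4}$.

### 4.2. A model in which the direction disappears

Let $Y_0=(2Z+\varepsilon)/\sqrt5$ and $Y=\Phi(Y_0)+\eta Y_0$, where $\Phi$ is the standard normal distribution function and $\eta>0$. Then $f(Y)=\Phi'(Y_0)/(\Phi'(Y_0)+\eta)$, and A2 holds.

Fix $b<1$ and let $\eta\to0$. Writing the integrals as expectations and using dominated convergence, we get $L\to16/25$ and $M\to4/5$. In the limit, $\mathbb E\lambda=\kappa=\Delta=4/5$, so that
$$\tau\to\frac15\cdot\frac{\mathrm{var}(\lambda)+\kappa J}{\mathbb E\lambda^2+\kappa J}<\frac15 .$$
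For small fixed $\eta$, every eigenvector is therefore asymptotically orthogonal to $\beta$ when $|x|\le9/5$ in Theorem 3.

## 5. Proofs

### 5.1. Preliminary results

Rotate coordinates so that $X_i=(Z_i,W_i)$. The vectors $W_i\sim\mathcal N(0,I_p)$, with $p=d-N$, are independent of all the $(Y_j,Z_j)$. Put $Q_i=W_iW_i^T-I_p$, and write $\mathbb E_W$ for expectation over the $W_i$ only. We work in the range
$$2N\le d\le C_0\,n^{a\wedge1}, \tag{5.1}$$
where $C_0$ is arbitrary and fixed. Set
$$m=n^{a\wedge(1-c)},\qquad \rho=1+d/m,\qquad \delta=\sqrt{d/n},\qquad e_n=h_n+m^{-1/2}.$$
The positive constants $C$ and $\eta$ may change from line to line.

We use a form of the stochastic domination notation of random matrix theory. Write $A\prec A'$, or $A=O_\prec(A')$, if for every $\epsilon>0$ there is $\eta>0$ such that
$$P(\|A\|>n^\epsilon A')\le\exp(-n^\eta)$$
for large $n$, uniformly in (5.1) and in all indices. By a union bound, such estimates hold simultaneously for all $n$ in (5.1), with probability tending to one as $d\to\infty$.

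Taking logarithms in the product defining $\omega_i$ gives $\omega_i=\varpi_in^{-a}(1+O(1/n))$ and $\varpi_i=ai^{a-1}(1+O(1/i))$. Hence
$$\sum_i\omega_i=1+O(n^{-a}),\qquad \sum_i\omega_i^2\le\frac Cn,\qquad \omega_*:=\max_i\omega_i\le Cn^{-(a\wedge1)},\qquad \frac{\omega_i}{h_i}\le\frac Cm,$$
$$\nu_n:=\|K\|_2^2\sum_i\frac{\omega_i^2}{h_i}=\frac{\kappa_n}d\,(1+O(h_n)).$$

Empirical functions of $y$ are considered only at the points $Y_1,\dots,Y_n$, and $\langle\varphi\rangle=n^{-1}\sum_k\varphi(Y_k)$. Define
$$w_i=\frac{\omega_iK_i}{\hat f_b},\qquad \hat s=1-\sum_iw_i,\qquad \bar Z=\sum_iw_iZ_i,\qquad z_i=w_i(Z_i-\bar Z),$$
$$\hat\Delta=I_N-\sum_iw_iZ_iZ_i^T+\bar Z\bar Z^T,\qquad \Gamma_{ij}=\langle w_iw_j\rangle .$$
None of these depends on the $W_i$. Clearly $\sum_iw_i\le1$, $0\le w_i\le C\omega_i/h_i\le C/m$ and $z_i\prec w_i$.

**Lemma 5.1.** *(a) We have*
$$\langle w_i\rangle\prec\omega_i,\qquad \Gamma_{ij}\prec\frac{\omega_i\omega_j}{h_i\vee h_j},\qquad \sum_j\Gamma_{ij}^2\prec\frac{\omega_i^2}m,\qquad \sum_j\Gamma_{ij}\omega_j\prec\frac{\omega_i}n,\qquad \|\Gamma\|\prec\frac1n .$$

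*(b) The functions $\hat f_b,\hat s,\bar Z,\hat\Delta$ equal $f_b,s,r_b,\Delta$ up to $O_\prec(e_n)$. Up to $O_\prec(\rho e_n)$,*
$$p\sum_iw_i^2=\frac{\kappa_nt}{f_b},\qquad p\sum_iw_iz_i=\frac{\kappa_nsr_b}{f_b},\qquad p\sum_iz_iz_i^T=\frac{\kappa_ntV}{f_b}.$$

**Proof.** To estimate a sum at $y=Y_k$, we condition on $Y_k$, set aside the $k$th term and apply Bernstein's inequality.

(a) This method gives $\langle K_i\rangle\prec1$. It also gives $\sum_j\omega_j^2K_j\prec1/n$, since the mean of this sum and each of its terms are at most $C/n$. Thus $\langle w_i\rangle\prec\omega_i$ and $\sum_j\omega_jw_j\prec1/n$, which yield the first and fourth bounds. The second follows from $\Gamma_{ij}\le\langle w_i\rangle\max w_j$ and symmetry. The third follows from $\Gamma_{ij}\prec\omega_i/m$ and $\sum_j\Gamma_{ij}\le\langle w_i\rangle$. The fifth follows from the fourth by Schur's test.

(b) Consider weights $0\le\omega_i'\le Cn^{-a'}i^{a'-1}$ with $a'>c$ and $\sum_i\omega_i'=1+O(h_n)$. They satisfy
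$$\sum_i\omega_i'h_i\le Ch_n,\qquad \max_i\frac{\omega_i'}{h_i}+\Big(\sum_i\frac{\omega_i'^2}{h_i}\Big)^{1/2}\prec n^{-a'}+(nh_n)^{-1/2}.$$
Let $\psi(z)$ be $1$, $z$ or $zz^T$. Assumption A2 and Bernstein's inequality, after truncating the Gaussian $Z_i$ at a small power of $n$, give
$$\sum_i\omega_i'K_i(y)\psi(Z_i)=f(y)\,\mathbb E(\psi(Z)|Y=y)+O_\prec(e_n).$$
Apply this first with $\omega_i'=\omega_i$. Apply it again with the kernel $K^2/\|K\|_2^2$ and the weights $\omega_i'=\|K\|_2^2\,\omega_i^2/(h_i\nu_n)$, for which $a'=2a-1+c$. The claims follow because all denominators are at least $b$. $\square$

We use two known inequalities. If $\Pi$ is a polynomial of degree at most $k$ in Gaussian variables, with values in a normed space, then for $q\ge2$ [5, Section 3.2]
$$(\mathbb E\|\Pi\|^q)^{1/q}\le C_k\,q^{k/2}(\mathbb E\|\Pi\|^2)^{1/2}. \tag{5.2}$$
If $\Pi_i$ are independent centered matrices with dimensions at most $n^C$, then [15, Theorem I]
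$$\mathbb E\Big\|\sum_i\Pi_i\Big\|^2\le C\log^2n\,\Big(\Big\|\sum_i\mathbb E\,\Pi_i\Pi_i^T\Big\|+\Big\|\sum_i\mathbb E\,\Pi_i^T\Pi_i\Big\|+\mathbb E\max_i\|\Pi_i\|^2\Big). \tag{5.3}$$

Below, a *polynomial* is a polynomial of bounded degree in $W=(W_1,\dots,W_n)$, whose coefficients depend on the $(Y_j,Z_j)$. For polynomials, we prove and use bounds $\Pi\prec A$ in the form $\mathbb E_W\|\Pi\|^2\prec A^2$. By (5.2), these imply the tail bounds, and they can be multiplied and maximized over $n^C$ indices.

We also need a standard form of Gaussian decoupling (compare [5]). Let $W^\circ$ be an independent copy of $W$, and let $W_{-i}=(W_j)_{j\ne i}$. For polynomials $\Pi_i$,
$$\mathbb E_W\Big\|\sum_i\Pi_i(W_{-i},W_i)\Big\|^2\le C\,\mathbb E_{W,W^\circ}\Big\|\sum_i\Pi_i(W_{-i},W_i^\circ)\Big\|^2. \tag{5.4}$$
To see this, condition the right-hand sum on $(W+W^\circ)/\sqrt2$. The result is the image of the left-hand sum under the operator $\mathcal P\Pi(v)=\mathbb E_W\Pi((v+W)/\sqrt2)$. This operator contracts the $L^2$ norm, and it multiplies Hermite polynomials of degree $j$ by $2^{-j/2}$. On polynomials of bounded degree, its inverse is therefore a fixed polynomial in $\mathcal P$, and so is bounded. Jensen's inequality gives (5.4).

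For an $\mathbb R^p$-valued function $v$ of $y$, let $[v]=\|\langle vv^T\rangle\|^{1/2}$. This is the norm of the matrix with columns $v(Y_k)/\sqrt n$. Hence $\|\langle vv'^T\rangle\|\le[v][v']$, and $|\langle\varphi v\rangle|\le\langle\varphi^2\rangle^{1/2}[v]$ for scalar $\varphi$.

**Lemma 5.2.** *Let $\Pi_i,\Pi_i',\Pi_i''$ be $p\times p$ polynomials that do not involve $W_i$.*

*(a) If $\|\Pi_i\|\,\|\Pi_i'\|\,\|\Pi_i''\|\prec x_i$, then*
$$\sum_i\Pi_i''\otimes\Pi_iQ_i\Pi_i'\ \prec\ \Big(d\sum_ix_i^2\Big)^{1/2}+d\max_ix_i .$$
*In particular, the same bound holds without the tensor factor.*

*(b) If $\Pi_i=\Pi_i(y)\prec1$, then $v=\sum_iw_i\Pi_iW_i$ satisfies $[v]\prec\delta+m^{-1/2}$.*

**Proof.** Apply (5.4), condition on $W$ and use (5.3). For (a), it suffices to note that $Q_i\prec d$ and that $\mathbb E(Q_iAQ_i)=(\operatorname{Tr}A)I_p+A$ for fixed symmetric $A$.

For (b), the two variance terms in (5.3) are
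$$\Big\|\sum_i\langle w_i^2\Pi_i\Pi_i^T\rangle\Big\|\prec\frac1m,\qquad \sup_{\langle\varphi^2\rangle=1}\sum_i\|\langle\varphi w_i\Pi_i\rangle\|_F^2\prec d\sup_{\langle\varphi^2\rangle=1}\sum_i\langle|\varphi|w_i\rangle^2\le d\|\Gamma\|\prec\delta^2 .$$
Take one summand for each coordinate of each $W_i^\circ$. Every summand is then a standard normal variable times a fixed matrix, so the last term of (5.3) is at most $C\log n$ times the variance terms. $\square$

Let $\Lambda_{11},\Lambda_{21},\Lambda_{22}$ be the blocks of $\hat\Lambda_n$ in the coordinates $(Z,W)$. Define
$$S=\sum_jw_jQ_j,\qquad S_i=S-w_iQ_i,\qquad A_i=\langle w_iS_i\rangle=\sum_{j\ne i}\Gamma_{ij}Q_j,$$
$$\theta_i=p\Gamma_{ii}-2\langle\hat sw_i\rangle,\qquad \ell_i=\Big\langle(pw_i-\hat s-\hat\Delta)z_i-pw_i\sum_jw_jz_j\Big\rangle,$$
$$T_1=\sum_i\theta_iQ_i,\qquad T_2=\sum_iQ_iA_i,\qquad T=T_1+T_2,\qquad u=\sum_i\big(W_i\ell_i^T+\langle S_iW_iz_i^T\rangle\big).$$
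The matrices $T_1$ and $T_2$ are symmetric, and $\theta_i,\ell_i\prec\rho\omega_i$.

**Proposition 5.1.** *In the range (5.1),*
$$\Lambda_{11}=\mu_nI_N+L-\kappa_nM+O_\prec(\rho e_n),\qquad \Lambda_{21}=u+O_\prec(\rho e_n),$$
$$\Lambda_{22}=\mu_nI_p+T+O_\prec\big(\rho(e_n+\delta^2)\big).$$
*Moreover, $u\prec\rho(\delta+e_n)$, $T_1\prec\rho(\delta+d\omega_*)$ and $T_2\prec\rho\delta$.*

**Proof.** Put $\bar W=\sum_iw_iW_i$ and $H=\sum_iW_iz_i^T$. Then
$$I_d-\hat\Sigma_n=\begin{pmatrix}\hat\Delta&-H^T\\-H&\hat sI_p-S+\bar W\bar W^T\end{pmatrix}.$$

**Step 1.** *Basic bounds.* Lemma 5.2(a) gives
$$S,\,S_i\prec\rho,\qquad A_i\prec\rho\omega_i,\qquad \sum_iW_iW_i^T\prec n,\qquad \sum_i\omega_iW_iW_i^T\prec1,$$
as well as the stated bound on $T_1$. Lemma 5.2(b) gives the bound on $u$.

Let $v$ be $\bar W$ or a column of $H$, so that $v=\sum_iw_i\phi_iW_i$ with scalars $\phi_i\prec1$. Since $Q_iW_i=(|W_i|^2-1)W_i$,
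$$Sv=\sum_iw_i\phi_i(S_i+pw_iI_p)W_i+v',\qquad v'=\sum_iw_i^2\phi_i(|W_i|^2-p-1)W_i. \tag{5.5}$$
The coefficient of $W_i$ in $v'$ is $O_\prec(w_i\sqrt d/m)$. By entrywise domination of the matrix of these coefficients,
$$[v']\prec\Big\|\sum_iW_iW_i^T\Big\|^{1/2}\,\frac{\sqrt d}m\,\|\Gamma\|^{1/2}\prec\frac{\sqrt d}m\le\rho e_n .$$
With Lemma 5.2(b), we obtain
$$[v]\prec\delta+m^{-1/2},\qquad [Sv]\prec\rho(\delta+m^{-1/2}). \tag{5.6}$$
Each entry of $H^TH$, $\bar W^TH$ and $|\bar W|^2$ is a sum of $p$ independent products of Gaussian variables with variances $O_\prec(1/m)$. Therefore $|\bar W|^2\prec\rho$, and
$$H^TH=p\sum_iz_iz_i^T+O_\prec(\sqrt d/m),\qquad \bar W^TH=p\sum_iw_iz_i^T+O_\prec(\sqrt d/m). \tag{5.7}$$

**Step 2.** *The blocks.* We have $\Lambda_{11}=\langle\hat\Delta^2+H^TH\rangle$. By (5.7), Lemma 5.1(b) and Hoeffding's inequality, this equals $\int\Delta^2f+\kappa_n\int t^2V+O_\prec(\rho e_n)$, as claimed. Next,
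$$\Lambda_{21}=\big\langle SH-H(\hat\Delta+\hat sI_N)-\bar W\bar W^TH\big\rangle,$$
and (5.5)–(5.7) give its expansion.

By (5.6), the terms of $\Lambda_{22}$ containing $H$ or $\bar W$ are $O_\prec(\rho(\delta^2+1/m))$. The remaining part is
$$\langle(\hat sI_p-S)^2\rangle=\langle\hat s^2\rangle I_p-2\sum_i\langle\hat sw_i\rangle Q_i+\sum_i\Gamma_{ii}Q_i^2+T_2 .$$
Now
$$Q_i^2=pI_p+pQ_i+(|W_i|^2-p-2)W_iW_i^T+I_p .$$
Since $\Gamma_{ii}\prec\omega_i/m$, the last two terms contribute $O_\prec(\sqrt d/m)$ to the sum over $i$. Lemma 5.1(b) and Hoeffding's inequality give $\langle\hat s^2\rangle+p\operatorname{Tr}\Gamma=\mu_n+O_\prec(\rho e_n)$. This proves the expansion of $\Lambda_{22}$.

**Step 3.** *The bound on $T_2$.* Apply (5.4) and (5.3). The variance terms are $O_\prec(d\rho^2\sum_i\omega_i^2)=O_\prec(\rho^2\delta^2)$. For the largest summand, $\Gamma_{ij}\prec\omega_j/m$ gives
$$\mathbb E_W\|A_i\|_F^2=p(p+1)\sum_{j\ne i}\Gamma_{ij}^2\prec\frac{d^2}{m^2n}.$$
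Hence $Q_i^\circ A_i\prec\sqrt d\,\|A_i\|_F\prec\rho\delta$. $\square$

The next result is proved in Section 6. Let $\mathrm{sc}$ denote the semicircle law on $[-2,2]$.

**Proposition 5.2.** *Under the assumptions of Theorem 3, put $\tilde T=T/(\sigma\delta)$ and $\tilde u=u/(\sigma\delta)$. Then $\|\tilde T\|\le2+o_P(1)$ and, for every fixed $k\ge0$,*
$$\frac1p\operatorname{Tr}\tilde T^k\xrightarrow{P}\int y^k\,d\mathrm{sc}(y),\qquad \tilde u^T\tilde T^k\tilde u\xrightarrow{P}\tau\int y^k\,d\mathrm{sc}(y).$$

### 5.2. Proofs of Theorem 1 and Corollary 1

For $n\ge d^{1/(a\wedge1)+\epsilon}$, the quantities $\delta$, $e_n$ and $d\omega_*$ are $O(n^{-\eta})$, and $\rho\le C(1+\kappa_n)$. Theorem 1 follows from Proposition 5.1.

Theorem 1 also gives $d^{-1}\operatorname{Tr}\hat\Lambda_n=\mu_n+o_P(1+\kappa_n)$, uniformly in $n$. The matrix in Corollary 1 is therefore
$$B\sum_{j=1}^2(L-\kappa_n^{(j)}M)^2B^T+o_P\big((1+\kappa_n^{(1)})^2\big).$$
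Since $k_a$ is strictly increasing on $[1,\infty)$, the ratio $\kappa_n^{(2)}/\kappa_n^{(1)}$ is a constant different from one. For unit vectors $v\in\mathbb R^N$, it follows that
$$\sum_{j=1}^2|(L-\kappa_n^{(j)}M)v|^2\ge C^{-1}\big(|Lv|^2+|\kappa_n^{(1)}Mv|^2\big)\ge C^{-1}(1+\kappa_n^{(1)})^2 .$$
The Davis–Kahan theorem completes the proof. $\square$

### 5.3. Proof of Theorem 2

**Step 1.** *Part (i).* We have $L-\kappa_nM=L\,(1-(n_*/n)^{1-c})$. After division by $1+\kappa_n$, this is bounded away from zero on both ranges. It is negative on the first and positive on the second. Theorem 1 and the Davis–Kahan theorem give the result.

**Step 2.** *The root $\xi$.* From now on $a\le1-c$. We have
$$P_i\le Ci^{2a-2+c}\sup_{|y-Y_i|\le1}f(y),\qquad P_i'\le Ci^{a-1}, \tag{5.8}$$
so both tend to zero. Also $P_1>0$ almost surely, by A2 and A3. Thus $\varphi(x)=\chi(x)+M_ax$ is finite, nonnegative and convex, vanishes at zero, and tends to infinity. The root $\xi$ exists and is unique, and
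$$\varphi(v\xi)\le vL\quad(0\le v\le1),\qquad \varphi(v\xi)\ge vL\quad(v\ge1). \tag{5.9}$$

Suppose that $f>0$ and $b<\max f$. Almost surely, some $K_i$ is supported where $f>b$, and then $P_i'=0<P_i$. Hence $\chi(\xi)>0$ and $M_a\xi<L$. On the other hand, $f$ vanishes at infinity, so (5.8) shows that $\sup_iP_i$ is arbitrarily small with positive probability. Therefore $P(\xi>x)>0$ for every $x>0$ with $M_ax<L$, and $\xi$ cannot be constant.

**Step 3.** *The early observations.* Put $x=dn^{-a}$ and consider all $n$ with $x\le C_0$. Then $\rho\le C$ and $\delta+e_n=O(n^{-\eta})$. By Proposition 5.1, uniformly in these $n$,
$$\hat\Lambda_n-\mu_nI_d=\begin{pmatrix}L-M_ax&0\\0&T_1\end{pmatrix}+o_P(1). \tag{5.10}$$
We claim that $\lambda_{\max}(T_1)=\chi(x)+o_P(1)$, also uniformly. If $d<n^{a/2}$, both sides tend to zero.

Otherwise, let $i_0=\lfloor n^{\eta_0}\rfloor$ with $0<\eta_0<\min(c,a/8)$. By Lemma 5.2(a),
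$$T_1=\sum_{i\le i_0}\theta_iW_iW_i^T+O_\prec\big(\delta+i_0^{a-1}+i_0n^{-a}\big).$$
The Gram matrix of the vectors $W_i/\sqrt p$, $i\le i_0$, is the identity up to $O_\prec(i_0/\sqrt d)$. Since $p\theta_i\prec1$ and $i_0<p$, it follows that
$$\lambda_{\max}(T_1)=\max\big(0,\max_{i\le i_0}p\theta_i\big)+o_P(1).$$
For $i\le i_0$ we have $K_i^2\le Ci_0$. Lemma 5.1(b) and Hoeffding's inequality, conditionally on $Y_i$, give
$$p\theta_i=p^2\omega_i^2\langle K_i^2/\hat f_b^{\,2}\rangle-2p\omega_i\langle\hat sK_i/\hat f_b\rangle=P_ix^2-2P_i'x+O_\prec\big(i_0(e_n+1/d)\big).$$
With (5.8), this proves the claim.

**Step 4.** *Conclusion.* Choose $C_0$ so that $\xi\epsilon^{-a}\le C_0$ with probability as close to one as desired. By (5.9), $L-M_ax$ exceeds $\chi(x)$ by a fixed amount when $n\ge(1+\epsilon)n_*$. Then (5.10) gives $\mathcal R(\hat\beta_{1,n})\to1$. When $\epsilon n_*\le n\le(1-\epsilon)n_*$, it is smaller than $\chi(x)$ by a fixed amount. The first row of the eigenvector equation then gives $\beta^T\hat\beta_{1,n}\to0$. $\square$

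### 5.4. Proof of Theorem 3

Here $\rho\le C$ and $\delta^2\asymp h_n$. Since $c<1/2$, we have $e_n+\delta^2\le n^{-\eta}\delta$. The choice of $n$ gives $L-\kappa_nM=(x+o(1))\sigma\delta$. By Proposition 5.1,
$$\tilde\Lambda:=\frac{\hat\Lambda_n-\mu_nI_d}{\sigma\delta}=\begin{pmatrix}x&\tilde u^T\\\tilde u&\tilde T\end{pmatrix}+o_P(1).$$
The conclusions of Proposition 5.2 therefore hold for the blocks of $\tilde\Lambda$. Passing to subsequences, we may assume that they hold almost surely. Interlacing gives the semicircle law. It also shows that all eigenvalues but the two extreme ones lie in $[-2-o(1),2+o(1)]$.

Let $\mathcal G(z)=\int(z-y)^{-1}d\mathrm{sc}(y)$. By the Schur complement formula, $\beta^T(z-\tilde\Lambda)^{-1}\beta=1/F_n(z)$, where
$$F_n(z)=z-\tilde\Lambda_{11}-\tilde\Lambda_{21}^T(z-\tilde\Lambda_{22})^{-1}\tilde\Lambda_{21}\ \longrightarrow\ F(z)=z-x-\tau\mathcal G(z),$$
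locally uniformly outside $[-2,2]$. Hence the measure giving mass $\mathcal R(\hat\beta_{k,n})$ to the $k$th eigenvalue converges weakly to the measure with Cauchy transform $1/F$.

For $y\in[-2,2]$,
$$\frac{\operatorname{Im}F(y+\mathrm i\epsilon)}\epsilon\ge\tau\int\frac{d\mathrm{sc}(v)}{(v-y)^2+\epsilon^2}\to\infty\qquad(\epsilon\downarrow0).$$
The limit measure thus has no atom in $[-2,2]$. Consequently $\mathcal R\to0$ uniformly over the eigenvectors whose eigenvalues are within $o(1)$ of this interval.

To the right of the spectrum of $\tilde\Lambda_{22}$, the function $F_n$ is increasing. An eigenvalue there is a zero $z$ of $F_n$, and its mass is $1/F_n'(z)$. Since $F(2)=2-x-\tau$, the largest eigenvalue tends to $2$ when $x\le2-\tau$.

When $x>2-\tau$, it tends to the unique zero $z>2$ of $F$. Write $z=q+1/q$ with $q>1$. Then $\mathcal G(z)=1/q$ and $\mathcal G'(z)=-1/(q^2-1)$. The equation $F(z)=0$ becomes $q^2-xq+1-\tau=0$, and $1/F'(z)=\Psi(x)$. The same argument applied to $-\tilde\Lambda$ treats the last eigenvector. $\square$

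## 6. Proof of Proposition 5.2

We derive a moment recursion by Gaussian integration by parts. This method is standard for Gaussian matrices (see, for example, [16]). Here $T$ has degree four in the Gaussian variables, so the recursion has random coefficients, which Step 2 controls.

Throughout, $d\asymp m=nh_n$. Since $a>1-c/2$,
$$\sqrt{nd}\,\omega_*+\delta+d\omega_*=O(n^{-\eta}). \tag{6.1}$$
Put $\Gamma_{ij}'=\langle z_iw_j\rangle$, so that $\Gamma_{ij}'\prec\Gamma_{ij}$, and define
$$v_n=\sum_i\theta_i^2+p\sum_{i\ne j}\Gamma_{ij}^2,\qquad v_n'=\sum_i\ell_i^2+p\sum_{i\ne j}\Gamma_{ij}'^2 .$$

**Step 1.** *We show that $nv_n\to\sigma^2$ and $nv_n'\to\sigma^2\tau$ in probability.*

By Lemma 5.1(a), the terms involving a given index $i$ total $O_\prec(\omega_i^2)$. Since $n\sum_{i\le\sqrt n}\omega_i^2=O(n^{-\eta})$, we may keep only the indices larger than $\sqrt n$. For these, put $h_{ij}=h_i\vee h_j\le n^{-c/2}$. Bernstein's inequality and A2 give
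$$\langle K_i\rangle=f(Y_i)+O_\prec(n^{-\eta}),\qquad \langle K_iK_j\rangle=f(Y_i)\int K_iK_j+O_\prec(n^{-\eta}I_{ij}),$$
where $I_{ij}=h_{ij}^{-1}\mathbf 1_{\{|Y_i-Y_j|\le2h_{ij}\}}$.

The limits in Lemma 5.1(b) are bounded and Lipschitz. On the support of $K_i$, they may thus be replaced by their values at $Y_i$, with error $O(h_i)$. Let $\lambda_i$ be $\lambda$ with $(U,Y)$ replaced by $(i/n,Y_i)$, and note that
$$\frac{p\,\omega_i\|K\|_2^2}{h_if_b(Y_i)}=\lambda_i+O(n^{-\eta}).$$
With all functions evaluated at $Y_i$, we obtain
$$\frac{\theta_i}{\omega_i}=t(\lambda_i-2s)+O_\prec(n^{-\eta}),\qquad \frac{\ell_i}{\omega_i}=t\Big((Z_i-r_b)(\lambda_i-s-\Delta)-\frac{\kappa sr_b}{f_b}\Big)+O_\prec(n^{-\eta}),$$
$$\frac{(\Gamma_{ij},\,\Gamma_{ij}')}{\omega_i\omega_j}=(1,\ Z_i-r_b)\,\frac t{f_b}\int K_iK_j+O_\prec(n^{-\eta}I_{ij}).$$
The errors contribute $o_P(1)$ to $nv_n$ and $nv_n'$, because $\int K_iK_j\le CI_{ij}$ and $np\sum_{i\ne j}\omega_i^2\omega_j^2\,\mathbb EI_{ij}^2=O(1)$.

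For $i\ne j$,
$$\mathbb E\Big[\Big(\int K_iK_j\Big)^2\,\Big|\,Y_i,Z_i\Big]=h_n^{-1}\,\|K_{(i/n)^{-c}}*K_{(j/n)^{-c}}\|_2^2\,\big(f(Y_i)+O(h_{ij})\big).$$
The expectations of the main terms are therefore Riemann sums that converge to $\sigma^2$ and $\sigma^2\tau$.

For the variances, note that $a>3/4$, so $\sum_i\omega_i^4=O(n^{-3})$. The single sums thus have variance $O(1/n)$. In the double sums, terms with disjoint indices are independent. By A2, the variable $(1+Z_i^2)(\int K_iK_j)^2$ has second moment $O(h_n^{-3})$, and its conditional mean given either observation has second moment $O(h_n^{-2})$. The variance of each double sum is therefore at most
$$C(np)^2\big(h_n^{-2}n^{-5}+h_n^{-3}n^{-6}\big)=O(1/n).$$

**Step 2.** *Three matrix averages.*

Call a family $D_i=\alpha_iI_p+\sum_{j\ne i}\alpha_{ij}Q_j$ *admissible* if its coefficients do not depend on $W$ and satisfy $\alpha_i\prec\omega_i$ and $\alpha_{ij}\prec\Gamma_{ij}$. Lemmas 5.1(a) and 5.2(a) then give $D_i\prec\omega_i$. For two admissible families, put $c_0=\sum_i\alpha_i\alpha_i'$ and $c_1=\sum_{i\ne j}\alpha_{ij}\alpha_{ij}'$, so that $c_0\prec1/n$ and $c_1\prec1/(mn)$. We claim that, up to $O_\prec(n^{-1-\eta})$ in operator norm,
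$$\sum_iD_iW_iW_i^TD_i'=(c_0+pc_1)I,\qquad \sum_iD_i'D_i\otimes W_iW_i^T=(c_0+pc_1)I, \tag{6.2}$$
$$\sum_iD_i\otimes W_iW_i^TD_i'=c_0I+c_1\,\mathbb E(Q_1\otimes Q_1). \tag{6.3}$$

By Lemma 5.2(a), replacing $W_iW_i^T$ by $I_p$ changes each sum by $O_\prec(\delta\omega_*+d\omega_*^2)$. This is small enough by (6.1).

It remains to expand $\sum_iD_i\odot D_i'$, where $\odot$ is the matrix product or the tensor product. The constant term is $c_0I$. The terms linear in $Q_j$ have coefficients $O_\prec(\sum_i\omega_i\Gamma_{ij})=O_\prec(\omega_j/n)$. They contribute $O_\prec((\delta+d\omega_*)/n)$.

The coefficient $\zeta_{jl}$ of $Q_j\odot Q_l$ is $O_\prec((\Gamma^2)_{jl})$. By Lemma 5.1(a),
$$\zeta_{jl}\prec\frac{\omega_j}{mn},\qquad \sum_l\zeta_{jl}^2\prec\|\Gamma\|^2\sum_i\Gamma_{ij}^2\prec\frac{\omega_j^2}{mn^2}.$$
Lemma 5.2(a) gives $\sum_{l\ne j}\zeta_{jl}Q_l\prec\omega_j/n$. A second application bounds the sum over $j\ne l$ by $O_\prec((\delta+d\omega_*)/n)$.

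For the diagonal terms, $Q_j\odot Q_j\prec d^2$, and rotation invariance gives
$$\|\mathbb E(Q_j\odot Q_j)^2\|\le\big\|\mathbb E(\|Q_j\|^2Q_j^2)\big\|\le Cd^3 .$$
By (5.3), their centered sum is also $O_\prec((\delta+d\omega_*)/n)$. Their mean is $c_1\mathbb E(Q_1\odot Q_1)$, and $\mathbb EQ_1^2=(p+1)I_p$. This proves (6.2) and (6.3).

In particular, for every admissible family, including $D_i=\omega_iI_p$, and simultaneously for all matrices $A$,
$$\sum_i|AD_iW_i|^2\prec n^{-1}\|A\|_F^2. \tag{6.4}$$

**Step 3.** *The moment recursion.*

Take $D_i=\theta_iI_p+A_i$ and $D_i'=\frac12\theta_iI_p+A_i$. Then $T=\sum_iQ_iD_i$, and $T-Q_iD_i'-D_i'Q_i$ does not involve $W_i$. Integrating by parts in $W_i$ gives, for $k\ge2$,
$$\begin{aligned}\mathbb E_W\operatorname{Tr}T^k=\sum_{j+l=k-2}\sum_i\mathbb E_W\big[&\operatorname{Tr}(D_iT^j)\,W_i^TD_i'T^lW_i+\operatorname{Tr}(D_i'D_iT^j)\,W_i^TT^lW_i\\&+(D_iT^jW_i)^T(D_i'T^lW_i)+(D_iT^jD_i'W_i)^T(T^lW_i)\big].\end{aligned}$$
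Hölder's inequality and the monotonicity of $\ell^q$ norms give
$$\operatorname{Tr}|T|^j\,\operatorname{Tr}|T|^l\le p\operatorname{Tr}|T|^{k-2},\qquad \|T^j\|_F\,\|T^l\|_F\le\sqrt p\,\operatorname{Tr}|T|^{k-2}.$$
Pair the tensor identities of Step 2 with $T^j\otimes T^l$, and use $\mathbb E[\operatorname{Tr}(Q_1A)\operatorname{Tr}(Q_1A')]=2\operatorname{Tr}(AA')$ for fixed symmetric $A,A'$. Here $2c_0+pc_1=v_n$, so the first two terms, summed over $i$, equal
$$v_n\operatorname{Tr}T^j\operatorname{Tr}T^l+O_\prec\big(n^{-\eta}\delta^2\operatorname{Tr}|T|^{k-2}\big).$$
By the Cauchy–Schwarz inequality and (6.4), the last two terms sum to $O_\prec(n^{-1}\sqrt p\operatorname{Tr}|T|^{k-2})$, which is within the same error.

Put $T_0=T/\sqrt{pv_n}$ and $y_k=p^{-1}\operatorname{Tr}T_0^k$, and restrict to $k\le\log^2n$. We condition on the $(Y_i,Z_i)$. With probability tending to one, $nv_n\ge\sigma^2/2$ and the exceptional events above have conditional probability at most $\exp(-n^\eta)$. By (5.2) and the Cauchy–Schwarz inequality, these events contribute at most $n^{Ck}\exp(-n^\eta/2)$ to the expectations considered here, which is negligible.

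To factor $\mathbb E_Wy_jy_l$ for $j,l\ge1$, we use the Gaussian covariance identity
$$\mathrm{cov}_W(y_j,y_l)=\int_0^1\mathbb E_{W,W^\circ}\Big[\nabla y_j(W)\cdot\nabla y_l\big(vW+\sqrt{1-v^2}\,W^\circ\big)\Big]dv .$$
We have $\nabla_{W_i}\operatorname{Tr}T^j=2j(D_i'T^{j-1}+T^{j-1}D_i')W_i$, so (6.4) gives $|\nabla y_j|\prec jp^{-1}\|T_0\|^{j-1}$. By Hölder's inequality,
$$\mathrm{cov}_W(y_j,y_l)\prec jl\,p^{-2}\big(1+\mathbb E_W\operatorname{Tr}|T_0|^{j+l-2}\big). \tag{6.5}$$

Let $x_k=\mathbb E_Wy_k$. Every absolute moment of order at most $k-2$ is bounded by $1+|x_{k-1}|+|x_{k-2}|$, because one of $k-1$ and $k-2$ is even. We conclude that $x_0=1$, $x_1=0$ and
$$\Big|x_k-\sum_{j+l=k-2}x_jx_l\Big|\le n^{-\eta}\big(1+|x_{k-1}|+|x_{k-2}|\big),\qquad 2\le k\le\log^2n. \tag{6.6}$$

**Step 4.** *The spectrum of $T$.*

For fixed $k$, (6.6) converges to the recursion for the moments of $\mathrm{sc}$, and (6.5) shows that the conditional variance of $y_k$ tends to zero. Hence $y_k\to\int y^kd\mathrm{sc}(y)$ in probability.

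For the norm, fix $z\in(0,1/2)$ and put $\Upsilon_k=\sum_{j\le k}|x_j|z^j$. By (6.6),
$$\Upsilon_k\le1+z^2\Upsilon_{k-1}^2+n^{-\eta}(1+\Upsilon_{k-1}).$$
For large $n$, induction gives $\Upsilon_k\le2$ for all $k\le\log^2n$. Thus $\mathbb E_W\|T_0\|^k\le2pz^{-k}$ for even $k$ in this range. Take the largest such $k$, apply Markov's inequality and let $z\uparrow1/2$. This gives $\|T_0\|\le2+o_P(1)$. By Step 1, $\tilde T=(1+o_P(1))T_0$.

**Step 5.** *The vector $u$.*

We have $u=\sum_iD_iW_i$ for the admissible family $D_i=\ell_iI_p+\sum_{j\ne i}\Gamma_{ij}'Q_j$. Let $\mathbf U$ be the $p\times n$ matrix with columns $D_iW_i$. By (6.2) and Step 1,
$$\|n\mathbf U\mathbf U^T-\sigma^2\tau I_p\|\xrightarrow{P}0 .$$
Changing the signs of the $W_i$ preserves their joint law and leaves every $Q_j$ unchanged. Hence $(T,u)$ has the law of $(T,\mathbf U\varsigma)$, where $\varsigma$ is an independent vector of independent uniform signs.

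Given the data, $\varsigma^T\mathbf U^T\tilde T^k\mathbf U\varsigma$ has mean $\operatorname{Tr}(\tilde T^k\mathbf U\mathbf U^T)$ and variance at most
$$2p\,\|\tilde T\|^{2k}\|\mathbf U\|^4=O_P(p/n^2).$$
Dividing by $\sigma^2\delta^2=\sigma^2d/n$ and using Step 4 gives $\tilde u^T\tilde T^k\tilde u\to\tau\int y^kd\mathrm{sc}(y)$ in probability. $\square$

## References

[1] J. Baik, G. Ben Arous and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33 (2005), 1643–1697. (The origin of outlier transitions of the type in Theorem 3.)

[2] F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227 (2011), 494–521. (The outlier argument adapted in Section 5.4; $\tau=1$ gives their overlap formula for Wigner matrices.)

[3] R. D. Cook and S. Weisberg. Discussion of "Sliced inverse regression for dimension reduction". *J. Amer. Statist. Assoc.* 86 (1991), 328–332.

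[4] A. Damian, J. D. Lee and J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.

[5] V. H. de la Peña and E. Giné. *Decoupling: From Dependence to Independence.* Springer, 1999.

[6] F. Krzakala, P. Mergny and V. Piccolo. Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183, 2026.

[7] A. Lanteri, M. Maggioni and S. Vigogna. Conditional regression for single-index models. arXiv:2002.10008, 2020.

[8] K.-C. Li. Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86 (1991), 316–327.

[9] Y. Li and L.-X. Zhu. Asymptotics for sliced average variance estimation. *Ann. Statist.* 35 (2007), 41–69.

[10] Q. Lin, Z. Zhao and J. S. Liu. On consistency and sparsity for sliced inverse regression in high dimensions. *Ann. Statist.* 46 (2018), 580–610.

[11] Y. M. Lu and G. Li. Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Inf. Inference* 9 (2020), 507–541.

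[12] A. Mokkadem, M. Pelletier and Y. Slaoui. The stochastic approximation method for the estimation of a multivariate probability density. *J. Statist. Plann. Inference* 139 (2009), 2459–2478.

[13] M. Mondelli and A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.* 19 (2019), 703–773.

[14] E. D. D. Nkou. Stochastic approximation method for kernel sliced average variance estimation. arXiv:2406.15950, 2024.

[15] J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*, Birkhäuser, 2016. arXiv:1506.04711.

[16] J. A. Tropp. Second-order matrix concentration inequalities. *Appl. Comput. Harmon. Anal.* 44 (2018), 700–736.

[17] L.-P. Zhu and L.-X. Zhu. On kernel method for sliced average variance estimation. *J. Multivariate Anal.* 98 (2007), 970–991.
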